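# Radius versus Accuracy: Optimal First-Order Rates for Stochastic Bilevel Optimization with Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stochastic gradients are needed to find a $(\delta,\epsilon)$-Goldstein stationary point of a bilevel problem whose lower level is strongly convex, has a Lipschitz Hessian, and is subject to $p$ linear inequalities. Phan and Wang (2025) stated the bound $\tilde O(\delta^{-1}\epsilon^{-5})$. We show that for fixed $p\ge2$ the dimension-free complexity is
$$\tilde\Theta\left(\frac{1}{\max\{\delta,\epsilon\}\,\epsilon^{5}}+\frac{1}{\delta^{2}\epsilon^{2}}\right).$$
This improves their rate for $\epsilon^3\ll\delta\ll\epsilon$, by a factor of up to $1/\epsilon$. It also shows that their rate is attainable and optimal for $\delta\ge\epsilon$, and unattainable for $\delta\ll\epsilon^3$. With two-point queries and mean-square smoothness, we obtain the faster rate $\tilde O(\epsilon^{-5}+\delta^{-2}\epsilon^{-2})$. Our methods need no constraint qualification, multipliers or active-set identification.

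## 1 Introduction

Many learning and design problems choose a parameter $x$ whose quality depends on the solution of a second, constrained problem:
$$\min_{x\in\mathbb R^n}F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^m}\{g(x,y):Ax-By-b\le0\}.\tag{1}$$
The function $F$ has kinks where the active set changes. One therefore seeks a point whose $\delta$-neighborhood carries a convex combination of subgradients of norm at most $\epsilon$.

Phan and Wang [1] studied (1) with noisy gradients of $f$ and $g$. Their main theorem states a complexity of $\tilde O(\delta^{-1}\epsilon^{-5})$, and they asked whether variance reduction can reach $\tilde O(\delta^{-1}\epsilon^{-4})$.

Their count rests on two steps that bounded variance does not justify. Their Lemma 4.5 takes the stochastic inner solvers to converge linearly. Their Lemma 4.4 assigns variance $\sigma^2$ to a penalty gradient in which $g$ carries a large weight. We use none of their results.

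Noise prevents us from knowing which side of a kink we are on, so we do not estimate $\nabla F$ pointwise. We estimate a local quadratic program that retains all the constraints. Its solution is stable under noise even when its active set is not.

The contributions are as follows.

- **A stochastic model oracle.** From gradients alone, we build a uniformly accurate local model of $F$ at a cost independent of $n$ and $m$ (Section 4).
- **Convergence at every radius.** For $\delta\le\epsilon$, the radius enters only through an additive term. For $\delta\gg\epsilon$, we exploit the larger radius by following a debiased field of smoothed model gradients (Theorems 5.1 and 5.2).
- **Variance reduction.** Two-point queries remove the factor $\delta^{-1}$ from the term $\delta^{-1}\epsilon^{-5}$. This meets or beats the target $\delta^{-1}\epsilon^{-4}$ for $\epsilon^2\le\delta\le\epsilon$ (Theorem 5.3).
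- **Matching lower bounds.** In the oracle model of [1], our rates are optimal in $\delta$ and $\epsilon$ up to logarithms. For $\delta\le\epsilon$ they are also optimal in $p$ (Theorem 6.1).

For fixed $p$, and omitting logarithms, the rates compare as follows.

| Radius | Stated in [1] | Optimal rate (this paper) | Upper bound with two-point queries |
|---|---|---|---|
| $\delta\ge\epsilon$ | $\delta^{-1}\epsilon^{-5}$ | $\delta^{-1}\epsilon^{-5}$ | $\epsilon^{-5}$ |
| $\epsilon^2\le\delta\le\epsilon$ | $\delta^{-1}\epsilon^{-5}$ | $\epsilon^{-6}$ | $\epsilon^{-5}+\delta^{-2}\epsilon^{-2}$ |
| $\delta\le\epsilon^2$ | $\delta^{-1}\epsilon^{-5}$ | $\delta^{-2}\epsilon^{-2}$ | $\delta^{-2}\epsilon^{-2}$ |

Compared with [1], we drop the linear independence constraint qualification (LICQ) and the bound on $\|\nabla g\|$. We add the standard assumption that $\nabla^2g$ is Lipschitz. Without it, no dimension-free bound exists at all (Proposition 6.1).

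## 2 Related Work

**Unconstrained First-Order Methods.** Kwon et al. [2] gave a fully first-order stochastic method, and its rate was later improved to $\tilde O(\epsilon^{-6})$ [3]. Gu, Wu and Yang [4] and Pan and Yang [5] proved that $\epsilon^{-6}$ is optimal for small gradients, building on the chains of [6, 7]. Our lower bound uses their idea of hiding the newest link of the chain in the lower level. We add a second length scale to capture $\delta$, and hidden constraint labels to capture $p$.

**Bilevel Optimization with Linear Constraints.** With exact gradients, Kornowski et al. [8] obtained $\tilde O(n\delta^{-1}\epsilon^{-3})$, and $\tilde O(\delta^{-1}\epsilon^{-4})$ given exact multipliers. Zhao et al. [9] reached $\tilde O(\delta^{-1}\epsilon^{-3})$ assuming that the active set is identified. Other stochastic results concern barrier surrogates with a noiseless lower level [10], lifted KKT points [11], or dimension-dependent smoothing [12]. Trust-region methods with linear-quadratic bilevel models are classical; see Colson, Marcotte and Savard [13].

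**Nonsmooth Optimization and Stochastic Estimation.** Finite-time Goldstein guarantees originate with Zhang et al. [14]. Like [1, 8], our large-radius method uses the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [15]. We also use Gaussian smoothing [16], multilevel debiasing [17, 18], median selection [19], deflation in the spirit of [20], and recursive gradient estimation [21] arranged on a binary tree [22].

## 3 Problem Formulation and Model-Based Approximation

The data $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $b$ are known. As in the convergence theorem of [1], $x$ is unconstrained. We are given $x_0,y_0$ and bounds $\Delta\ge F(x_0)-\inf F$ and $R_0\ge\|y_0-y^*(x_0)\|$. Throughout, $0<\delta,\epsilon\le1/2$ and $\Delta\ge\epsilon$.

### 3.1 Assumptions

**Assumption 3.1 (Smoothness and strong convexity).**

- (i) $f$ is $L_f$-Lipschitz and $C_f$-smooth.
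- (ii) $g$ is $C_g$-smooth, and $\mu_g$-strongly convex in $y$.
- (iii) $\nabla^2g$ is $S_g$-Lipschitz.

**Assumption 3.2 (Lipschitz solution).** The lower level is feasible for every $x$, and $y^*$ is $L_y$-Lipschitz. Hence $F$ is $L_F$-Lipschitz with $L_F=L_f(1+L_y)$.

**Assumption 3.3 (Stochastic oracles).** At any $(x,y)$, a stochastic first-order oracle (SFO) draws a fresh sample and returns unbiased estimates of $\nabla f$ and $\nabla g$. Their mean squared errors are at most $\sigma_f^2$ and $\sigma_g^2$.

The next assumption is used only in Theorem 5.3.

**Assumption 3.4 (Two-point queries).** One sample $\zeta$ may be used at two points $s,s'\in\mathbb R^{n+m}$, and $\mathbb E\|\nabla\tilde g(s;\zeta)-\nabla\tilde g(s';\zeta)\|^2\le C_g^2\|s-s'\|^2$.

Constants $C$ (large) and $c$ (small) depend only on the constants in Assumptions 3.1 and 3.2. The notation $\tilde O$ also hides powers of logarithms of $p,\Delta,R_0,\sigma_f,\sigma_g$, inverse accuracies and inverse failure probabilities. It hides no dependence on $n$ or $m$.

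*Cost* means the expected number of SFO calls. Matrix norms are operator norms, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

### 3.2 Goldstein Stationarity

**Definition 3.1.** Let $\partial F$ be the Clarke subdifferential, and let $\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial F(z)$. A random output is *$(\delta,\epsilon)$-stationary* if $\mathbb E\operatorname{dist}(0,\partial_\delta F(x_{\rm out}))\le\epsilon$.

### 3.3 The Local Model

Rotate coordinates so that $y=(u,w)$, where $u\in\mathbb R^r$ is the component in the row space of $B$ and $r\le p$. If $B=0$, let $u$ be any one coordinate. The constraints then read $u\in\mathcal U(x)$, for a polyhedron that depends on $x$ only through $Ax$.

For $s=(x,u)$, define
$$w(s,\lambda)=\arg\min_w\{g(s,w)+\langle\lambda,w\rangle\},\qquad\Gamma(s,\lambda)=\nabla_sg(s,w(s,\lambda)).$$
Put $\bar f(s)=f(s,w(s,0))$ and $\bar g(s)=g(s,w(s,0))$. Then $u^*(x)$ minimizes $\bar g(x,\cdot)$ over $\mathcal U(x)$, and $F(x)=\bar f(x,u^*(x))$.

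A *model at $x$* is a tuple $\theta=(\bar u,q,J,H,a,v)$ with $H$ symmetric positive definite. It defines
$$u_\theta(z)=\arg\min_{u\in\mathcal U(z)}\Big\{\langle q+J(z-x),u\rangle+\tfrac12\langle u-\bar u,H(u-\bar u)\rangle\Big\},$$
$$M_\theta(z)=\langle a,z-x\rangle+\langle v,u_\theta(z)-\bar u\rangle.$$
The function $M_\theta$ is continuous and piecewise affine, and evaluating it needs no SFO calls. The *exact model* is
$$\theta^*(x)=\big(u^*(x),\ \nabla_u\bar g,\ \nabla^2_{ux}\bar g,\ \nabla^2_{uu}\bar g,\ \nabla_x\bar f,\ \nabla_u\bar f\big),$$
with all derivatives taken at $(x,u^*(x))$.

A model is *$(\tau,\eta)$-accurate* if its first two entries are within $\tau$ of the exact ones and its other four are within $\eta$. We always take $\tau\le\eta\le\min\{1,\mu_g/2\}$.

## 4 Error Analysis for the Stochastic Model

We first bound the error of an accurate model and of its smoothed gradient (Lemmas 4.1 and 4.2). We then control the sampling error (Lemmas 4.3 and 4.4). Theorems 4.1 and 4.2 give the resulting costs. Full proofs are in the appendix.

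### 4.1 Stochastic Implementation

An estimate $\hat\Gamma(s,\lambda)$ is obtained by running SGD in $w$ and then averaging samples of $\nabla_sg$.

> **Algorithm 1: Stochastic Model Oracle**
>
> **Input:** $x$, accuracies $\tau,\eta$, and a ball containing $y^*(x)$.
>
> 1. Compute $\bar y=(\bar u,\bar w)\approx y^*(x)$ by projected SGD. Set $\bar s=(x,\bar u)$.
> 2. Average samples at $(x,\bar y)$ to get $q\approx\nabla_ug$ and $\phi=(\phi_s,\phi_w)\approx\nabla f$. Project $\phi$ onto the ball of radius $L_f$.
> 3. Set $(a,v)=\phi_s+\eta^{-1}\big(\hat\Gamma(\bar s,\eta\phi_w)-\hat\Gamma(\bar s,0)\big)$.
> 4. Estimate $J$ and $H$ by Lemma 4.4. Symmetrize $H$, and replace it by $I$ if it is not positive definite.
> 5. Repeat steps 1–4 independently and return a median run (Appendix A.1).

### 4.2 Bias Analysis (Deterministic Error)

**Lemma 4.1 (Model error).** *If $\theta$ is $(\tau,\eta)$-accurate at $x$, then for every $z$,*
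$$|F(x)+M_\theta(z)-F(z)|\le C\big(\tau+\eta\|z-x\|+\|z-x\|^2\big).$$

*Proof sketch.* The true and model problems have the same feasible set, so strong monotonicity compares their solutions directly.

For large radii we smooth the model. Fix
$$\beta=\epsilon/8,\qquad\rho=\frac{c\,\epsilon}{p\log(1/\epsilon)},\qquad\xi\sim\mathcal N(0,I_n),$$
and define
$$\Psi_x(z)=F(x)+\mathbb E M_{\theta^*(x)}(z+\rho\xi),\qquad G(x)=\nabla\Psi_x(x),\qquad G_\theta=\rho^{-1}\mathbb E[\xi M_\theta(x+\rho\xi)].$$
The field $G$ need not be a gradient. The next lemma shows that its local potentials $\Psi_x$ nearly agree.

**Lemma 4.2 (Smoothed model field).**

- *(i) $\operatorname{dist}(G(x),\partial_{\epsilon/2}F(x))\le\beta$ and $|\Psi_x(x)-F(x)|\le\beta$.*
- *(ii) If $\|x'-x\|\le\rho$, then $|\Psi_x(x')-\Psi_{x'}(x')|\le\beta\rho$ and $\|\nabla\Psi_x(x')-G(x')\|\le\beta$.*
- *(iii) If $\theta$ is $(\tau,\eta)$-accurate at $x$, then $\|G_\theta-G(x)\|\le C(\tau/\rho+\sqrt p\,\eta)+\beta/8$.*

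*Proof sketch.* A model is nonlinear in at most $2p$ directions. Only $O(p)$ coordinates of $\xi$ therefore enter the error of Lemma 4.1.

### 4.3 Variance Analysis (Stochastic Error)

The first lemma is the multilevel device of [17, 18].

**Lemma 4.3 (Debiasing).** *Let $0<\beta'\le1/2$. Suppose that for each $\gamma\in[\beta'/2,1]$, a vector can be estimated with $L^2$-error $\gamma$ at cost $W/\gamma^2$. Then it can be estimated with bias at most $\beta'$ and mean squared error $C\log(1/\beta')$, at cost $CW\log(1/\beta')$.*

**Lemma 4.4 (Curvature from gradients).** *With probability at least $15/16$, the $u$-columns of $\nabla^2\bar g(\bar s)$ can be estimated to operator-norm error $\eta$, at cost $\tilde O\big(p\eta^{-2}+p\sigma_g^2\eta^{-4}\big)$.*

*Proof sketch.* Random finite differences on a $d$-dimensional subspace are accurate outside $d/2$ output directions. By symmetry of the Hessian, those directions can serve as the inputs of the next round.

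### 4.4 Combined Error Bounds

**Theorem 4.1 (Model oracle).** *Suppose the input ball has center $y'$ and radius $R'$. With probability at least $1-\pi_0$, Algorithm 1 returns a $(\tau,\eta)$-accurate model and a point $\bar y$ within $\tau$ of $y^*(x)$. Its cost is*
$$\tilde O\left(\frac{p+\sigma_f^2}{\eta^2}+\frac{p\sigma_g^2}{\eta^4}+\frac{\sigma_g^2}{\tau^2}\right),$$
*where $R'$ and $\pi_0$ enter only through logarithms. All queries lie within $C(R'+\eta)$ of $(x,y')$. The constant $L_y$ is not used.*

Unless stated otherwise, we take $y'=y_0$ and $R'=R_0+L_y\|x-x_0\|$.

**Theorem 4.2 (Field oracle).** *There is an estimator $\hat G(x)$ with $\|\mathbb E\hat G(x)-G(x)\|\le\beta$ and $\mathbb E\|\hat G(x)\|^2\le\mathsf G^2:=C\log(1/\epsilon)$. Its cost is $\tilde O\big(p(p+\sigma_f^2)+p^3\sigma_g^2\epsilon^{-2}\big)$.*

## 5 Stochastic Bilevel Algorithms and Convergence Analysis

### 5.1 Convergence at Small Radius

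Algorithm 2 descends with steps of length about $\epsilon$. It then shrinks the radius to $\delta$, using a single model per halving.

> **Algorithm 2: Descent Followed by Halving**
>
> Set $L_\delta=\lceil\log_2(1/\delta)\rceil$, $\gamma=\epsilon/(16(L_\delta+1))$, $R=c\gamma$, $\alpha=\epsilon/8$ and $x=x_0$.
>
> A *trial* builds a $(c\gamma R,c\gamma)$-accurate model at $x$ and finds a minimizer $z$ of $M_\theta$ on the closed ball $B_R(x)$. It moves $x$ to $z$ if $M_\theta(z)\le-(\alpha+\gamma)R$.
>
> 1. Run trials until one does not move, using at most $\lfloor\Delta/(\alpha R)\rfloor+1$ trials.
> 2. While $R>\delta$: set $R\leftarrow R/2$ and $\alpha\leftarrow\alpha+2\gamma$, and run one trial.
> 3. Output $x$.

**Theorem 5.1.** *Under Assumptions 3.1–3.3, the output of Algorithm 2 is $(\delta,\epsilon)$-stationary. Its cost is*
$$\tilde O\left(\frac{\Delta(p+\sigma_f^2)}{\epsilon^4}+\frac{p\Delta\sigma_g^2}{\epsilon^6}+\frac{\sigma_g^2}{\delta^2\epsilon^2}\right).$$
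*In fact, $\mathbb E\min_{\|z-x_{\rm out}\|\le\delta}\operatorname{dist}(0,\partial F(z))\le\epsilon$.*

*Proof sketch.* Suppose $F$ can drop by at most $2\alpha R$ within distance $2R$. Then it cannot drop by more than $\alpha R$ in each of two consecutive steps of length $R$.

### 5.2 Convergence at Large Radius

When $\delta\gg\epsilon$, an accurate model at every step is too expensive. Algorithm 3 uses the estimator $\hat G$, which builds accurate models only rarely.

> **Algorithm 3: Online Descent on the Model Field**
>
> Set $N=\lceil C\mathsf G^2/\beta^2\rceil$, $D=\delta/(2N)$, $K=\lceil4\Delta/(\delta\beta)\rceil$, $\kappa=D/(\mathsf G\sqrt N)$ and $d_1=0$.
>
> For $t=1,\dots,KN$:
>
> 1. Set $x_t=x_{t-1}+d_t$, and draw $z_t$ uniformly from the segment $[x_{t-1},x_t]$.
> 2. Let $d_{t+1}$ be the projection of $d_t-\kappa\hat G(z_t)$ onto $B_D(0)$.
>
> Output $x_{kN}$, with $k$ uniform in $\{0,\dots,K-1\}$.

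**Theorem 5.2.** *Under Assumptions 3.1–3.3, if $\delta\ge p^2\epsilon$, the output of Algorithm 3 is $(\delta,\epsilon)$-stationary. Its cost is*
$$\tilde O\left(\frac{p\Delta(p+\sigma_f^2)}{\delta\epsilon^3}+\frac{p^3\Delta\sigma_g^2}{\delta\epsilon^5}\right).$$

*Proof sketch.* We follow the regret argument of [15], changing the potential $\Psi_x$ once per path length $\rho$. Each change costs at most $\beta\rho$.

### 5.3 Variance Reduction and Overall Complexity

**Theorem 5.3.** *Under Assumptions 3.1–3.4, Algorithm 2 can be implemented with the same guarantee at cost*
$$\tilde O\left(\frac{\Delta(p+\sigma_f^2)}{\epsilon^4}+\frac{\Delta\sigma_g}{\epsilon^5}+\frac{\sigma_g^2}{\min\{\delta,\epsilon\}^2\,\epsilon^2}\right).$$

Without Assumption 3.4, we use Theorem 5.1 when $\delta<p^2\epsilon$ and Theorem 5.2 otherwise. This gives the main upper bound.

**Theorem 5.4 (Overall complexity).** *Let $\sigma=\max\{1,\sigma_f,\sigma_g\}$. Under Assumptions 3.1–3.3, a $(\delta,\epsilon)$-stationary point can be found at cost*
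$$\tilde O\left(\frac{p\Delta\sigma^2}{\epsilon^5}\min\Big\{\frac1\epsilon,\frac{p^2}{\delta}\Big\}+\frac{\sigma^2}{\delta^2\epsilon^2}\right).$$

**Remark 5.1 (One-sided noise).** If only the upper level is noisy and $p$ is fixed, Theorems 5.1 and 5.2 give $\tilde O\big(\Delta(1+\sigma_f^2)/(\max\{\delta,\epsilon\}\epsilon^3)\big)$. Noise in the lower level alone already causes the full difficulty, as the next section shows.

## 6 Lower Bounds

**Theorem 6.1.** *There are numerical values of the constants in Assumptions 3.1 and 3.2, and a numerical $c>0$, with the following property. Let $p\ge2$, $\sigma_g\ge1$, $\Delta\le1$ and $\delta,\epsilon\le c\Delta$. Suppose a randomized algorithm returns a $(\delta,\epsilon)$-stationary point on every instance with $p$ constraints that satisfies Assumptions 3.1–3.3. Then on some instance its cost is at least*
$$c\,\sigma_g^2\left(\frac{p\Delta}{\max\{\delta,\epsilon\}\,\epsilon^5}+\frac1{\delta^2\epsilon^2}\right).$$
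*The hard instances satisfy LICQ and have $\sigma_f=0$, $A=0$, $\|B\|\le1$ and $y^*(x_0)=0$.*

*Proof sketch.* The second term is the cost of locating one kink. For the first term we use a chain with $\Theta(\Delta/(\epsilon\max\{\delta,\epsilon\}))$ links. Each link reveals itself only through a gradient signal of size $O(\epsilon^2)$, attached to one unknown pair of constraints.

The second term needs only scalar variables, a quadratic $g$ and Gaussian noise. A strongly convex function cannot have a globally bounded gradient, so the gradient bound in [1] must be read on bounded sets, where our instances satisfy it. Thus the rate stated in [1] fails for $\delta=\epsilon^a$ with $a>3$.

**Proposition 6.1.** *If Assumption 3.1(iii) is dropped, then for the same parameter ranges no cost bound independent of $n$ exists. This holds even with $m=1$ and no active constraint.*

## 7 Conclusion and Future Work

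For a fixed number of constraints, Theorems 5.4 and 6.1 determine the dependence on $\delta$ and $\epsilon$ up to logarithms, with transitions at $\delta=\epsilon$ and $\delta=\epsilon^2$.

Three limitations remain. First, for $\delta\gg\epsilon$ the upper and lower bounds differ by a factor of at most $p^2$. Second, we do not know whether the term $\epsilon^{-5}$ in Theorem 5.3 is optimal. Third, we count only oracle calls. Algorithm 2 minimizes a piecewise affine function with up to $2^p$ pieces, and $G_\theta$ involves a Gaussian integral in up to $2p$ dimensions. Whether the small-radius rate is attainable in time polynomial in $p$ is a natural next question.

## A Appendix

### A.1 Preliminaries

**Regularity.** The implicit function theorem gives
$$D_sw=-(\nabla^2_{ww}g)^{-1}\nabla^2_{ws}g,\qquad D_\lambda w=-(\nabla^2_{ww}g)^{-1}.$$
These are bounded, so $w$ is Lipschitz. By Assumption 3.1(iii) they are then Lipschitz too. Hence $D\Gamma$ is bounded and Lipschitz. Moreover,
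$$\nabla\bar g(s)=\Gamma(s,0),\qquad\nabla\bar f(s)=\nabla_sf+D_\lambda\Gamma(s,0)\,\nabla_wf,\tag{2}$$
with $\nabla f$ evaluated at $(s,w(s,0))$. So $\nabla^2\bar g$ and $\nabla\bar f$ are bounded and Lipschitz. Being a Schur complement of $\nabla^2_{yy}g$, the matrix $\nabla^2_{uu}\bar g$ is at least $\mu_gI$.

**Inner solves.** Each inner problem is $\mu_g$-strongly convex and $C_g$-smooth. We project onto the intersection of its feasible set with a ball known to contain its solution.

The exact projected gradient step with step size $1/C_g$ is a $(1-\mu_g/C_g)$-contraction. With batches of size $1+\lceil\sigma_g^2/\gamma^2\rceil$, the $L^2$-errors satisfy $e_{t+1}\le(1-\mu_g/C_g)e_t+\gamma/C_g$. Therefore $y^*(x)$, $w(s,\lambda)$ and $\Gamma(s,\lambda)$ can each be estimated with $L^2$-error $\gamma$ at cost
$$\tilde O(1+\sigma_g^2/\gamma^2).\tag{3}$$

**Median rule [19].** Suppose each of several independent runs lands within distance $e$ of a fixed target with probability at least $3/4$, in some norm. Select a run that lies within $2e$ of more than half of the runs, or any run if there is none. By Hoeffding's inequality, $O(\log(1/\pi_0))$ runs give error at most $3e$ with probability at least $1-\pi_0$.

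**Matrix Bernstein inequality [23, Corollary 7.3.2].** Let $S$ be a sum of independent centered random matrices of norm at most $L$. Suppose $\mathbb ESS^\top\preceq V_1$ and $\mathbb ES^\top S\preceq V_2$. Put $v_0=\max_i\|V_i\|$ and $d_0=(\operatorname{tr}V_1+\operatorname{tr}V_2)/v_0$. Then
$$\mathbb E\|S\|\le C\big(\sqrt{v_0\log(1+d_0)}+L\log(1+d_0)\big).$$

Now let $Y$ have rank at most one, with $\|Y\|\le L$ and $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le\mathsf v$. Let $\bar Y$ be the mean of $N$ independent copies. Choosing $V_1=N\,\mathbb EYY^\top+L^2e_1e_1^\top$ and $V_2=N\,\mathbb EY^\top Y$ gives $d_0\le2N+1$. Hence
$$\mathbb E\|\bar Y-\mathbb EY\|\le C\log(2N)\big(\sqrt{\mathsf v/N}+L/N\big).\tag{4}$$

### A.2 Proof of Lemma 4.1

Write $d=\|z-x\|$, $u'=u^*(z)$, $\hat u=u_\theta(z)$ and $\mathcal T(u)=q+J(z-x)+H(u-\bar u)$. Both $u'$ and $\hat u$ lie in $\mathcal U(z)$, so optimality gives
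$$\langle\mathcal T(\hat u),u'-\hat u\rangle\ge0,\qquad\langle\nabla_u\bar g(z,u'),\hat u-u'\rangle\ge0.$$
Since $H\succeq\frac{\mu_g}2I$,
$$\tfrac{\mu_g}2\|u'-\hat u\|^2\le\langle\mathcal T(u')-\mathcal T(\hat u),u'-\hat u\rangle\le\langle\mathcal T(u')-\nabla_u\bar g(z,u'),u'-\hat u\rangle.$$
We have $\|u'-u^*(x)\|\le L_yd$. Taylor expansion of $\nabla_u\bar g$ at $(x,u^*(x))$ therefore bounds $\|\mathcal T(u')-\nabla_u\bar g(z,u')\|$ by $C(\tau+\eta d+d^2)$. A bound of the same form follows for $\|u'-\hat u\|$.

Expanding $\bar f$ at the same point gives
$$F(z)-F(x)=\langle a,z-x\rangle+\langle v,u'-u^*(x)\rangle+O(\eta d+d^2).$$
Replace $u'$ by $\hat u$ and $u^*(x)$ by $\bar u$, and use $\|v\|\le C$. ∎

### A.3 Proof of Lemma 4.2

Let $\|x'-x\|\le\rho$, and let $\theta$ be $(\tau,\eta)$-accurate at $x'$. Define
$$E(z)=F(x')+M_\theta(z)-F(x)-M_{\theta^*(x)}(z).$$
Let $\Pi$ project onto the span of the rows of $A$ and of the two matrices $J$. Its rank is at most $3p$. Both quadratic programs depend on $z$ only through $\Pi z$. With $a^*(x)$ the corresponding entry of $\theta^*(x)$, this gives
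$$E(x'+\rho\xi)=E(x'+\rho\Pi\xi)+\rho\langle a-a^*(x),(I-\Pi)\xi\rangle.$$
For the first term, apply Lemma 4.1 to both models and use $\mathbb E\|\Pi\xi\|^4\le Cp^2$. For the second, use $\|a-a^*(x)\|\le\eta+C\rho$. We obtain
$$\|E(x'+\rho\xi)\|_{L^2}\le C(\tau+\sqrt p\,\eta\rho+p\rho^2).\tag{5}$$

The gradient of the Gaussian smoothing of a function $\varphi$ is $\rho^{-1}\mathbb E[\xi\varphi(z+\rho\xi)]$. By Cauchy–Schwarz in each direction, its norm is at most $\rho^{-1}\|\varphi(z+\rho\xi)\|_{L^2}$.

Choose the constant in $\rho$ so that $Cp\rho\le\beta/8$. Then (5) with $\theta=\theta^*(x')$ gives (ii), and (5) with $x'=x$ gives (iii).

For (i), fix a unit vector $e$. Now let $\Pi$ project onto the span of $e$, the rows of $A$, and the rows of the exact $J$ at $x$. The term $\langle a^*(x),(I-\Pi)\xi\rangle$ is centered and independent of $\Pi\xi$. Lemma 4.1 therefore gives
$$\Psi_x(x)=\mathbb EF(x+\rho\Pi\xi)+O(p\rho^2),$$
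$$\langle G(x),e\rangle=\rho^{-1}\mathbb E[\langle\xi,e\rangle F(x+\rho\Pi\xi)]+O(p\rho).$$
The first identity yields $|\Psi_x(x)-F(x)|\le Cp\rho\le\beta$.

In the second identity, Gaussian integration by parts along $e$ turns the main term into $\mathbb EF'(x+\rho\Pi\xi;e)$. This directional derivative exists almost surely, and it is at most the support function of the Clarke subdifferential in direction $e$. Hence
$$\langle G(x),e\rangle\le\max_{\omega\in\partial_{\epsilon/2}F(x)}\langle\omega,e\rangle+2L_F\Pr(\rho\|\Pi\xi\|>\epsilon/2)+Cp\rho.$$
By Gaussian concentration and the choice of $\rho$, the last two terms sum to at most $\beta$. The vector $e$ was arbitrary and $\partial_{\epsilon/2}F(x)$ is compact and convex, so separation proves (i). ∎

### A.4 Proof of Lemma 4.3

Call the target $X$, and put $L=\lceil\log_2(1/\beta')\rceil$. Let $X_j$ have $L^2$-error $2^{-j}$. Let the variables $I_j\sim\mathrm{Bernoulli}(4^{-j})$ be independent of each other and of the $X_j$. Set
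$$\hat X=X_0+\sum_{j=1}^L4^jI_j(X_j-X_{j-1}).$$
Given the $X_j$, its mean is $X_L$ and its variance is at most $\sum_j4^j\|X_j-X_{j-1}\|^2$. So the bias is at most $\beta'$ and the mean squared error is at most $1+9L$.

The estimate $X_j$ costs $4^jW$, and it is needed with probability at most $2\cdot4^{-j}$. ∎

### A.5 Proof of Lemma 4.4

Let $\mathcal H=\nabla^2\bar g(\bar s)$ and $0<h\le\eta/2$. Below, $\Lambda$ denotes a quantity at most $C\log^C(2r/h)$, which may change from line to line.

For a unit vector $e$, let $\Phi(e)=(\nabla\bar g(\bar s+he)-\nabla\bar g(\bar s))/h$, so $\|\Phi(e)\|\le C$. By (3) and Lemma 4.3, at cost $\tilde O(1+\sigma_g^2/h^2)$ we can draw $Z$ with
$$\|\mathbb E[Z\mid e]-\Phi(e)\|\le h/r,\qquad\mathbb E[\|Z\|^2\mid e]\le\Lambda.$$

Let $W$ be a subspace of dimension $1\le d\le r$, and let $e$ be uniform on its unit sphere. By the divergence theorem, $d\,\mathbb E[\Phi(e)e^\top]$ is the average of $\nabla^2\bar g(\bar s+h\,\cdot)\,\Pi_W$ over the unit ball of $W$. Thus
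$$\|d\,\mathbb E[Ze^\top]-\mathcal H\Pi_W\|\le Ch.\tag{6}$$
Define $\tilde Z=Z/\max\{1,h\|Z\|\}$ and $\Xi=\mathbb E\tilde Z\tilde Z^\top$. Put $N=\lceil Cdh^{-2}\log^6(2r/h)\rceil$ and $\pi_1=1/(48(1+\log_2r))$.

**Finding the noisy directions.** Let $\hat\Xi$ be the empirical version of $\Xi$ from $N$ samples. Let $W'$ be spanned by its top $\lfloor d/2\rfloor$ eigenvectors, and put $\Xi_+=\Xi+I/d$.

Apply (4) to $Y=\Xi_+^{-1/2}\tilde Z\tilde Z^\top\Xi_+^{-1/2}$, with $L=\mathsf v=d/h^2$. By Markov's inequality, with probability at least $1-2\pi_1$ we have both
$$\Xi\preceq\hat\Xi+\tfrac12\Xi_+\qquad\text{and}\qquad\operatorname{tr}\hat\Xi\le\Lambda.$$
On this event, every unit vector $\omega\perp W'$ satisfies
$$\langle\omega,\Xi\omega\rangle\le2\langle\omega,\hat\Xi\omega\rangle+1/d\le\Lambda/d.\tag{7}$$

**Estimating the other directions.** Condition on (7), and let $Y=d\,(I-\Pi_{W'})\tilde Ze^\top$. Then $\|Y\|\le d/h$. By (7), $\|\mathbb EYY^\top\|\le\Lambda d$. Since $\mathbb Eee^\top=\Pi_W/d$, also $\|\mathbb EY^\top Y\|\le\Lambda d$. By (4), the mean of $N$ fresh copies is within $\Lambda h$ of $\mathbb EY$ with probability at least $1-\pi_1$.

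To bound the clipping bias, note that $|\langle\omega,Z-\tilde Z\rangle|\le h\|Z\|\,|\langle\omega,\tilde Z\rangle|$. For unit vectors $\omega\perp W'$ and $\omega'$,
$$d\,\big|\mathbb E\langle\omega,Z-\tilde Z\rangle\langle e,\omega'\rangle\big|\le dh\,\langle\omega,\Xi\omega\rangle^{1/2}\big(\mathbb E\|Z\|^2\langle e,\omega'\rangle^2\big)^{1/2}\le\Lambda h.$$
Together with (6), this shows that we have estimated $(I-\Pi_{W'})\mathcal H\Pi_W$ to within $\Lambda h$.

**Recursion.** Since $\mathcal H$ is symmetric,
$$\mathcal H\Pi_W=(I-\Pi_{W'})\mathcal H\Pi_W+(\mathcal H\Pi_{W'})^\top\Pi_W.$$
Start with $W$ equal to the $u$-space, and estimate $\mathcal H\Pi_{W'}$ recursively. There are at most $1+\log_2r$ rounds, and their errors add. The total error is at most $\Lambda h$ with probability at least $15/16$, using $\tilde O(r/h^2)$ draws of $Z$. Take $h$ equal to $\eta$ divided by a sufficiently large polylogarithmic factor. ∎

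### A.6 Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Estimate $\bar y$ and $q$ with $L^2$-error $C\tau$, the vector $\phi$ with $L^2$-error $C\eta$, and the two values of $\Gamma$ in step 3 with $L^2$-error $\eta^2$. By (3) and minibatching, this costs $\tilde O(1+\sigma_g^2\tau^{-2}+\sigma_f^2\eta^{-2}+\sigma_g^2\eta^{-4})$.

By (2) and Taylor expansion in $\lambda$, the pair $(a,v)$ has $L^2$-error $C\eta$. Lemma 4.4 provides $J$ and $H$. The Hessians at $\bar s$ and at $(x,u^*(x))$ differ by at most $C\|\bar u-u^*(x)\|$.

By Markov's inequality, with probability at least $3/4$ one run is $(C\tau,C\eta)$-accurate and has $\|\bar y-y^*(x)\|\le C\tau$. Apply the median rule in the norm given by the largest of these errors, each divided by its tolerance. Running the procedure with $\tau,\eta$ reduced by a constant factor gives the claimed accuracy.

Finally, $\bar y$ lies in the input ball. Since $w(s,\lambda)$ is Lipschitz, the solution of every other inner problem lies within $C(R'+\eta)$ of the $w$-part of $y'$. Projecting onto that ball confines the queries as stated. ∎

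**Theorem 4.2.** Given $\gamma\in[\beta/2,1]$, call Algorithm 1 with $\tau=c\gamma\rho$, $\eta=c\gamma/\sqrt p$ and $\pi_0=c\gamma^2$. Project $G_\theta$ onto $B_{L_F+1}(0)$, which contains $G(x)$ by Lemma 4.2(i).

On success, Lemma 4.2(iii) bounds the error by $\gamma/2$. The $L^2$-error is therefore at most $\gamma$. Since $\gamma\ge\epsilon/16$, the cost is at most $W/\gamma^2$ with $W=\tilde O(p(p+\sigma_f^2)+p^3\sigma_g^2\epsilon^{-2})$. Apply Lemma 4.3 with $\beta'=\beta$. ∎

### A.7 Proof of Theorem 5.1

Choose the failure probabilities of the models to sum to at most $\epsilon/(2L_F)$, and suppose every model is accurate. By Lemma 4.1, each model has error at most $\gamma R$ on $B_R(x)$.

Call $x$ *$(R,\alpha)$-flat* if $F\ge F(x)-\alpha R$ on $B_R(x)$. A trial that moves decreases $F$ by at least $\alpha R$. A trial that does not move shows that $x$ is $(R,\alpha+2\gamma)$-flat. So step 1 ends, within its budget, at an $(R,\alpha+2\gamma)$-flat point.

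Each pass of step 2 preserves this property. After $R$ and $\alpha$ are updated, $x$ is $(2R,\alpha)$-flat. If the trial does not move, the property holds. If it moves to $z$, then $B_R(z)\subseteq B_{2R}(x)$, and on $B_R(z)$ we have
$$F\ge F(x)-2\alpha R\ge F(z)-\alpha R.$$

There are at most $L_\delta$ passes. The output $x$ is therefore $(R,\epsilon/4)$-flat for some $R\le\delta$.

On the boundary of $B_R(x)$, the function $F+\frac\epsilon2\|\cdot-x\|$ exceeds $F(x)$. It thus has an interior minimizer $z$, at which $\operatorname{dist}(0,\partial F(z))\le\epsilon/2$. The failure event adds at most $\epsilon/2$ in expectation.

Step 1 uses $\tilde O(\Delta/\epsilon^2)$ models with $\eta=\tilde\Theta(\epsilon)$ and $\tau=\tilde\Theta(\epsilon^2)$. Step 2 uses at most $L_\delta$ models with the same $\eta$ and with $\tau\ge c\gamma\delta/2$. Theorem 4.1 gives the cost. ∎

### A.8 Proof of Theorem 5.2

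Put $T=KN$. Since $p\epsilon\le\delta\le1$, a large constant in $N$ ensures that $D\le\rho$ and $4\mathsf G/\sqrt N\le\beta$. Also, $\beta DT\ge2\Delta$.

**Telescoping.** Split the steps into consecutive groups of $\lfloor\rho/D\rfloor$, the last possibly shorter. There are at most $1+2DT/\rho$ groups. A group leading from $x$ to $x'$ stays in $B_\rho(x)$. Lemma 4.2(ii) gives
$$\Psi_{x'}(x')-\Psi_x(x)\le\beta\rho+\Psi_x(x')-\Psi_x(x)\le\beta\rho+\sum_{t\in\text{group}}\Big(\int_0^1\langle G(x_{t-1}+sd_t),d_t\rangle\,ds+\beta D\Big).$$
By Lemma 4.2(i), the left-hand sides sum to at least $-\Delta-2\beta$. Hence
$$\mathbb E\sum_{t=1}^T\langle G(z_t),d_t\rangle\ge-\Delta-3\beta-3\beta DT\ge-4\beta DT.\tag{8}$$

**Regret.** Consider the block $kN<t\le(k+1)N$. Write $G_t=G(z_t)$, let $\hat G_t$ be its estimate, and let $\bar G_k$ be the mean of the $G_t$ over the block. Put $d^*=-D\bar G_k/\|\bar G_k\|$, or $d^*=0$ if $\bar G_k=0$. Then
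$$\sum_t\langle G_t,d_t\rangle=-DN\|\bar G_k\|+\sum_t\langle\hat G_t,d_t-d^*\rangle+\sum_t\langle G_t-\hat G_t,d_t\rangle+\Big\langle\sum_t(\hat G_t-G_t),d^*\Big\rangle.$$
We bound the last three terms in turn.

- Nonexpansiveness of the projection bounds the first by $2D^2/\kappa+\frac\kappa2\sum_t\|\hat G_t\|^2$ on every sample path. Its expectation is at most $\frac52D\mathsf G\sqrt N$.
- The second has expectation at most $\beta DN$, since $d_t$ is chosen before $\hat G_t$ is drawn.
- The third is at most $D\|\sum_t(\hat G_t-G_t)\|$. Splitting into bias and martingale parts bounds its expectation by $D(\beta N+\mathsf G\sqrt N)$.

The block therefore contributes at most $DN(3\beta-\mathbb E\|\bar G_k\|)$ in expectation. Comparing with (8) gives $K^{-1}\sum_k\mathbb E\|\bar G_k\|\le7\beta$.

**Stationarity.** Each $z_t$ in block $k$ lies within $ND=\delta/2$ of $x_{kN}$. Hence $\partial_{\epsilon/2}F(z_t)\subseteq\partial_\delta F(x_{kN})$. Lemma 4.2(i) and convexity give
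$$\operatorname{dist}(0,\partial_\delta F(x_{kN}))\le\|\bar G_k\|+\beta.$$
The expected distance at the output is thus at most $8\beta=\epsilon$. Multiplying $T=\tilde O(\Delta\delta^{-1}\epsilon^{-3})$ by the cost in Theorem 4.2 finishes the proof. ∎

### A.9 Proof of Theorem 5.3

If $\sigma_g\le\epsilon$, Theorem 5.1 already gives the bound, so assume $\sigma_g>\epsilon$.

Every estimate below is boosted by the median rule, so that the total failure probability is at most $\epsilon/(2L_F)$. We argue on the event that all estimates succeed. Batch sizes do not depend on this event, and the algorithm stops if a subproblem is infeasible.

First compute $\bar y_{-1}$ within $\epsilon$ of $y^*(x_0)$, using (3). Let $x_t$, $\tau_t$ and $\bar y_t$ be the base point, tolerance and lower-level estimate of model $t=0,1,\dots$. Put $s_t=(x_t,\bar y_{t-1})$. Steps have length at most $\epsilon$, so inductively
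$$\|\bar y_{t-1}-y^*(x_t)\|\le C\epsilon,\qquad\|s_t-s_{t'}\|\le C\epsilon|t-t'|.$$

**Models from a reference gradient.** Suppose we have a vector $\mathsf g_t$ within $c\tau_t$ of $\nabla g(s_t)$. Then
$$\mathsf g_t+\nabla\tilde g(s;\zeta)-\nabla\tilde g(s_t;\zeta)$$
is an unbiased oracle for $g'=g+\langle\mathsf g_t-\nabla g(s_t),\cdot\rangle$. Its variance is at most $C\epsilon^2$ within distance $C\epsilon$ of $s_t$.

Replacing $g$ by $g'$ moves $y^*(x_t)$ by at most $c\tau_t/\mu_g$ and leaves $\nabla^2g$ unchanged. By Appendix A.1, each entry of the exact model moves by at most $\tau_t/2$ when $c$ is small.

Apply Theorem 4.1 to $g'$, with halved tolerances, center $\bar y_{t-1}$ and radius $C\epsilon$. Its queries stay where the variance is $O(\epsilon^2)$. We obtain the model that Algorithm 2 requires, at cost
$$\tilde O\big((p+\sigma_f^2)\epsilon^{-2}+\epsilon^2\tau_t^{-2}\big).\tag{9}$$

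**Maintaining the reference gradient.** In step 2 of Algorithm 2, estimate each $\mathsf g_t$ directly. This costs $\tilde O(\sigma_g^2\delta^{-2}\epsilon^{-2})$ in total.

In step 1 we have $\tau_t=\tau=\tilde\Theta(\epsilon^2)$, and there are at most $T=\tilde O(\Delta/\epsilon^2)$ models. Let $K$ be the power of two in $[\sigma_g/\epsilon,2\sigma_g/\epsilon)$. Each of the following estimates is made to accuracy $c\tau/\log_2(2K)$.

- If $K$ divides $t$, estimate $\nabla g(s_t)$ directly, at cost $\tilde O(\sigma_g^2\epsilon^{-4})$.
- Otherwise, let $2^j$ be the largest power of two dividing $t$. Add to $\mathsf g_{t-2^j}$ a two-point estimate of $\nabla g(s_t)-\nabla g(s_{t-2^j})$, at cost $\tilde O(4^j\epsilon^{-2})$.

Each $\mathsf g_t$ is a sum of at most $\log_2(2K)$ estimates, so it has the required accuracy. Level $j$ occurs at most $T/2^j$ times. The total cost is
$$\tilde O\big(TK\epsilon^{-2}+(1+T/K)\sigma_g^2\epsilon^{-4}\big)=\tilde O\big(\Delta\sigma_g\epsilon^{-5}+\sigma_g^2\epsilon^{-4}\big).$$
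Adding (9) over all models gives the stated cost. Correctness follows from Appendix A.7. ∎

### A.10 Proof of Theorem 6.1

Notation here is local, all constants are numerical, and $\sigma=\sigma_g$. We take $x_0=0$ and fill unused constraint rows with $0\le1$. It suffices to prove the two terms separately.

#### The second term

Let $n=m=1$ and $\gamma=9\epsilon$, and impose $y\ge0$. For $t\in\{0,3\delta\}$, set
$$f=2y-\gamma x,\qquad g_t=\tfrac12\big(y-\gamma(x-t)\big)^2.$$
The oracle adds $\mathcal N(0,\frac{\sigma^2}2I_2)$ noise to $\nabla g_t$. Here $F(x)=\gamma|x-t|-\gamma t$, whose initial gap is at most $\Delta$. Moreover, $\operatorname{dist}(0,\partial_\delta F(x))=\gamma$ unless $|x-t|\le\delta$.

Suppose the cost is at most $S$ on both instances. By Markov's inequality, with probability at least $3/4$ the algorithm stops within $8S$ calls at a point within $\delta$ of $t$. The two runs, truncated at $8S$ calls, thus have total variation distance at least $1/2$.

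Each call contributes Kullback–Leibler divergence $\|\nabla g_0-\nabla g_{3\delta}\|^2/\sigma^2\le C\delta^2\epsilon^2/\sigma^2$. Pinsker's inequality gives $S\ge c\sigma^2/(\delta\epsilon)^2$.

#### The first term

**Step 1: the chain.** We use the following facts from [6, Lemmas 1–3]. There is a smooth function $\varphi:\mathbb R^2\to\mathbb R$, with bounded derivatives of each order, such that $\varphi(s,t)=0$ for $|s|\le1/2$. With $z_0=1$, the function $P(z)=\sum_{j=1}^T\varphi(z_{j-1},z_j)$ satisfies
$$P(0)-\inf P\le12T,\qquad\|\nabla P\|\le23\sqrt T,\qquad\|\nabla^2P\|\le C.$$
Moreover, if $|z_T|<1$, then some $j$ has $|z_j|<1$ and $|\partial_jP(z)|>1$.

For a large constant $C_1\ge128$, set
$$\gamma=16\epsilon,\quad\ell=C_1\max\{\delta,\epsilon\},\quad\nu=\gamma/\ell\le\tfrac18,\quad T=\Big\lfloor\frac{\Delta}{12\gamma\ell}\Big\rfloor,\quad N=\lfloor p/2\rfloor.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define
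$$\chi_j(z)=\chi\Big(2\big\|\big(1-\chi(z_i/\nu)\big)_{i\ge j}\big\|\Big),$$
$$Q_j(z)=\varphi(z_{j-1},z_j)-\varphi\big(z_{j-1},z_j(1-\chi_j(z))\big),\qquad V=P-\sum_jQ_j.$$
The function $\chi_j$ equals $1$ if $|z_i|\le\nu$ for all $i\ge j$. It equals $0$ if $|z_i|\ge2\nu$ for some $i\ge j$. Three properties follow.

**(a)** *Near any point, all but at most one of the $Q_j$ vanish identically.* Let $k\ge0$ be the last index with $|z_k|>2\nu$. For $j\le k$, the function $\chi_j$ vanishes nearby. For $j\ge k+2$, both values of $\varphi$ vanish nearby.

**(b)** *$\|D^sQ_j\|\le C\nu^{1-s}$ for $0\le s\le3$.* The function $\chi_j$ composes a radial cutoff with a coordinatewise map, so $\|D^s\chi_j\|\le C\nu^{-s}$ independently of $T$. On its support $|z_j|\le2\nu$, so $\|D^s(z_j\chi_j)\|\le C\nu^{1-s}$. The mean value theorem (for $s=0$) and the chain rule give the claim.

**(c)** *On the open set where $|z_j|<\nu$ for all $j>k$, the functions $V,Q_1,\dots,Q_k$ depend only on $z_1,\dots,z_k$.* On that set we also have $Q_{k+1}=\varphi(z_k,z_{k+1})-\varphi(z_k,0)$, and $Q_j=0$ for $j>k+1$. All of this follows directly from the definitions.

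**Step 2: the instance.** Let $R=1200\sqrt T$, $\omega(x)=R\sqrt{R^2+\|x\|^2}$ and $\varrho=\nabla\omega$. Then $\|\varrho\|\le R$ and $\|D^s\varrho\|\le CR^{1-s}$ for $1\le s\le3$.

Let $U=(u_1,\dots,u_T)$ be a uniformly random orthonormal frame in $\mathbb R^n$. Let the labels $i_1,\dots,i_T$ be independent and uniform in $\{1,\dots,N\}$.

The lower variable is $y=(y^+,y^-)\in\mathbb R^{N+1}\times\mathbb R^{N+1}$, with constraints $y_i^\pm\le y_0^\pm$ for $1\le i\le N$. These rows are linearly independent, and they can be scaled so that $\|B\|\le1$. Put
$$z(x)=U^\top\varrho(x/\ell),\qquad q_j(x)=\gamma\ell\,Q_j(z(x)),\qquad\psi_i(y)=(y_i^+-y_i^-)\,\chi(\|y\|/\gamma),$$
$$\mathcal K=\sum_jq_j(x)\psi_{i_j}(y),\qquad g=\tfrac12\|y\|^2-\mathcal K,$$
$$f=2(y_0^+-y_0^-)+\gamma\ell\big[V(z(x))+\tfrac15\omega(x/\ell)\big].$$

By (b), $\|D^sq_j\|\le C\gamma^{2-s}$. Also $\|D^s\psi_i\|\le C\gamma^{1-s}$. By (a), it follows that $\|D^s\mathcal K\|\le C\gamma^{3-s}$ for $s\le3$. So for small $\gamma$, the function $g$ is $2$-smooth and $\frac12$-strongly convex in $y$, and its Hessian is $C$-Lipschitz.

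We have $\|\nabla V\|\le C\sqrt T$ and $\|\nabla^2V\|\le C/\nu$. Hence $\|\nabla f\|\le C(1+\gamma\sqrt T)\le C$ and $\|\nabla^2f\|\le C\gamma/(\ell\nu)=C$.

To find $y^*(x)$, let $t=q_j(x)$ be the only possibly nonzero coefficient, and let $i=i_j$. On $\|y\|<\gamma$, the function $g(x,\cdot)$ equals $\frac12\|y-t(e_i,-e_i)\|^2$ up to a constant. The projection of $t(e_i,-e_i)$ onto the feasible set is
$$\big(\tfrac t2(e_0+e_i),\,-te_i\big)\ \text{ if }t\ge0,\qquad\big(te_i,\,-\tfrac t2(e_0+e_i)\big)\ \text{ if }t<0.$$
Its norm is at most $C\gamma^2<\gamma$. It is therefore a local minimizer, and by convexity it equals $y^*(x)$.

Thus $y^*$ is $C$-Lipschitz, $y^*(0)=0$, and $2(y_0^+-y_0^-)=t$ at the solution. Consequently
$$F(x)=\gamma\ell\big[P(z(x))+\tfrac15\omega(x/\ell)\big].$$
This function has initial gap at most $\Delta$ and is $(C\gamma/\ell)$-smooth.

**Step 3: stationarity requires the last link.** Suppose that $|z_T(x)|<1$ and $\|\nabla F(x)\|\le\gamma/2$. Write $\varrho=\varrho(x/\ell)$ and $\varsigma=(1-\|\varrho\|^2/R^2)^{1/2}$. Then
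$$\nabla F/\gamma=\varsigma\,(I-\varrho\varrho^\top/R^2)\,U\nabla P+\varrho/5.$$
This forces $\|\varrho\|\le120\sqrt T=R/10$, so $\varsigma\ge0.99$.

Take $j$ with $|z_j|<1$ and $|\partial_jP|>1$. Then $|\langle u_j,\nabla F\rangle|/\gamma\ge0.99-0.002-0.2>1/2$, a contradiction. Using the smoothness of $F$ and taking $C_1$ large, we conclude that
$$|z_T(x)|<1\quad\Longrightarrow\quad\operatorname{dist}(0,\partial_\delta F(x))>\gamma/2-C\gamma\delta/\ell\ge4\epsilon.\tag{10}$$

**Step 4: the oracle.** The gradient of $f$ is exact. For $g$, put $\pi=\|\nabla\mathcal K\|^2/\sigma^2\le1$ and draw a fresh $\mathsf u$ uniform on $[0,1]$. Return $(0,y)-\nabla\mathcal K/\pi$ if $\mathsf u<\pi$, and $(0,y)$ otherwise. This oracle is unbiased, with variance at most $\sigma^2$.

Call $x$ *$k$-hidden* if $|z_j(x)|<\nu/\sqrt N$ for all $j>k$. At such a point, (c) gives $|q_{k+1}|\le C\gamma^2/\sqrt N$. Therefore
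$$\frac{\|\nabla(q_{k+1}\psi_i)\|^2}{\sigma^2}\le\bar\pi_i(y):=\frac{C\gamma^2}{\sigma^2}\Big(\psi_i(y)^2+\frac{\gamma^2}N\Big),\qquad\sum_{i=1}^N\bar\pi_i(y)\le\frac{C\gamma^4}{\sigma^2}.\tag{11}$$

**Step 5: a simulated run.** Use the same seed for the algorithm and the same variables $\mathsf u$. Keep a counter $k$, initially $0$. At a query $(x,y)$, increase $k$ by one if $\mathsf u<\bar\pi_{i_{k+1}}(y)$, and stop if $k=T$. Then answer by the formulas of Step 4, with every column $u_j$, $j>k$, replaced by zero. By (c), the answer involves only the columns and labels with index at most $k$.

If a query is $k$-hidden for the counter value $k$ before the call, then the simulated and true answers agree. There are three cases for $g$, and the answers for $f$ always agree by (c).

- If the counter increases, the answers agree by (c).
- If it does not increase and $q_{k+1}$ vanishes near $x$, they again agree by (c).
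- Otherwise, (a) shows that $q_{k+1}\psi_{i_{k+1}}$ is locally the only term of $\mathcal K$. By (11), $\pi\le\bar\pi_{i_{k+1}}(y)\le\mathsf u$, so both oracles return $(0,y)$.

When the counter first reaches $k$, the label $i_{k+1}$ is independent of the past. Until the next increase, the queries coincide with those of a run whose counter is frozen at $k$, and that run does not depend on $i_{k+1}$.

By (11), the probability of an increase within the next $t_0$ calls is at most $Ct_0\gamma^4/(N\sigma^2)$. This is at most $1/8$ for $t_0=\lfloor cN\sigma^2/\gamma^4\rfloor$. Reaching $T$ within $Tt_0/2$ calls requires at least $T/2$ such short waits. By Markov's inequality, this has probability at most $1/4$.

Given the simulated history and the exposed columns, each unexposed column is uniform on a sphere in a space of dimension at least $n-T$. Chebyshev's inequality gives
$$\Pr\big(|z_j(x)|\ge\nu/\sqrt N\big)\le\frac{NR^2}{\nu^2(n-T)}\qquad(j>k).$$
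Take $n$ large. By a union bound, with probability at least $7/8$, each of the first $Tt_0/2$ queries, and any output produced by then, is hidden for the current counter value.

So with probability at least $5/8$, the two runs agree over this budget and the counter stays below $T$. By (10), the true algorithm stops within $Tt_0/2$ calls at a point with $\operatorname{dist}(0,\partial_\delta F)\le4\epsilon$ with probability at most $3/8$.

If its cost were at most $Tt_0/8$ on every instance, Markov's inequality would make that probability at least $1/2$. Its cost on some instance therefore exceeds
$$\frac{Tt_0}8\ge\frac{c\,p\Delta\sigma^2}{\max\{\delta,\epsilon\}\,\epsilon^5}.\qquad∎$$

### A.11 Proof of Proposition 6.1

Keep $V$, $z$ and $q_j$ from Appendix A.10, and let $y$ be an unconstrained scalar. For a small constant $c_0\in(0,1)$, define $\phi(t,y)=ty\,\chi(c_0y/t)$ for $t\ne0$, and $\phi(0,y)=0$.

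This function is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. It also satisfies $\|\nabla\phi\|\le C|t|$ and, for small $c_0$, $|\partial_{yy}\phi|\le1/2$. Set
$$\mathcal K=\sum_j\phi(q_j(x),y),\qquad g=\tfrac12y^2-\mathcal K,\qquad f=y+\gamma\ell\big[V(z(x))+\tfrac15\omega(x/\ell)\big].$$
Then $y^*=\sum_jq_j$, so $F$ is the same as before. Assumptions 3.1(i), 3.1(ii) and 3.2 hold with numerical constants.

Now let $N$ be any positive integer. At a $k$-hidden point,
$$\|\nabla[\phi(q_{k+1}(x),y)]\|^2\le Cq_{k+1}^2\le C\gamma^4/N.$$
Steps 4 and 5 therefore apply with $\bar\pi_i\equiv C\gamma^4/(N\sigma^2)$. For sufficiently large $n$, they show that the cost is at least $cTN\sigma^2/\gamma^4$. Since $N$ is arbitrary, no bound independent of $n$ exists. ∎
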